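\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\1{{\bf 1}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathcal F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Information-theoretic Limits for Community Detection\\ under Unknown Network Dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the non-recoverability condition of Ke and Honorio for the Dynamic Stochastic Block Model extends when the learner does not know the dynamics. In this model the edge probabilities $p>q$ are multiplied by a factor that depends on earlier edges, but not on the labels. We assume that this factor lies in $[\eps,1]$. For $p=a\log n/n$ and $q=b\log n/n$, the sharp threshold for exact recovery is $\sqrt{\eps a}-\sqrt b=\sqrt2$. For sparse graphs of larger degree, we let the learner output a list of subexponentially many labelings. The best overlap with the truth tends to $1$ if $\eps>q/p$. Otherwise it is at most $1/2$ and, whatever the degree, it is within universal constants of
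$\Phi=(\sqrt{p/q}-\sqrt{q/p})/(\sqrt{1/\eps}-\sqrt{\eps})$.
As $\eps\to0$ it is asymptotic to $\Phi/\sqrt2$. The hard instances are dynamics that learn the labels from edges which tell the learner almost nothing. In particular, the graph can carry $o(n)$ information about the labels when $(p-q)^2/(q(1-q))$ tends to zero arbitrarily slowly, even though a learner who knows the dynamics achieves exact recovery. The earlier condition requires this ratio to be $O(1/n)$.
\end{abstract}

\section{Introduction}
Many networks are built one link at a time, and the chance of a new link depends on the links already present. A social platform, for instance, looks at the current graph when it decides which users to introduce to each other. An analyst who later studies the network rarely knows how those decisions were made.

Community detection asks for the hidden label of each node. It is well understood in the Stochastic Block Model (SBM), where edges are independent given the labels, with probability $p$ inside a community and $q$ across \cite{abh,as,mns}. Ke and Honorio \cite{kh} introduced the Dynamic Stochastic Block Model (DSBM), in which both probabilities are multiplied by an arbitrary function of the earlier edges. We call the collection of these functions the \emph{mechanism}. They bounded the mutual information between the labels $Y^\ast$ and the graph $A$ by $\binom n2\frac{(p-q)^2}{q(1-q)}$, and concluded from Fano's inequality that recovery fails if
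\begin{equation}
\frac{(p-q)^2}{q(1-q)}\le\frac{n-2}{n^2-n}\log2 .
\label{eq:kh}
\end{equation}

A natural question is how much harder the dynamics can make the problem. A mechanism can suppress all edges, so we require its values to be at least $\eps$. A known mechanism then does no more harm than deleting edges at random. An unknown mechanism can do more. If $\eps\le q/p$ and it knew the labels, it could lower every within-community probability to $q$. But it does not know the labels. It has to learn them from the edges, and the learner sees every one of those edges too.

In this paper we show that the mechanism can nevertheless hide what it learns, and we determine how much it must reveal. Like \cite{kh}, we use restricted ensembles, but ours randomize the mechanism as well as the labels. The main construction measures the waiting time to the first edge of each node on a secret clock. It then uses that measurement to rescale later edge probabilities so that the unknown rate cancels. We complement it with estimators that succeed against every mechanism.

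To the best of our knowledge, limits for the DSBM with unknown dynamics have not been studied. The closest work is on semirandom and robust community detection \cite{bs,fk,mpw,lm,hhmrs}. There the adversary may know the labels, and is restrained by monotonicity or by a budget. Our mechanism may act on every pair, and is restrained by the floor $\eps$ and by its ignorance. In adaptive sampling \cite{yp,bmot}, the feedback belongs to the learner. Hiding a hypothesis that one does not know has been studied in terms of error exponents \cite{log,cb}, whereas we need the observer's error to stay large after unboundedly many observations. We borrow the monotonicity argument of \cite{fk}, the one-node calculation behind the static threshold \cite{abh,as,mns}, and the use of lists against decoy solutions \cite{csv}. The fact that a waiting time estimates a rate with a relative error whose law is free of that rate is classical; see, e.g., \cite{huber}.

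Our results are collected in Table \ref{table:main}.

\begin{table}[ht]
\centering
\small
\caption{Results for the DSBM with floor $\eps$. The quantity $\Phi$ is defined in \eqref{eq:phi}.}
\label{table:main}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Quantity & Mechanism & Our Result & Previous Result & Statement\\ \hline
Exact recovery & known & threshold $\sqrt{\eps a}-\sqrt{\eps b}=\sqrt2$ & fails under \eqref{eq:kh} \cite{kh} & Lem. \ref{lem:known}\\ \hline
Exact recovery & unknown & threshold $\sqrt{\eps a}-\sqrt{b}=\sqrt2$ & fails under \eqref{eq:kh} \cite{kh} & Thm. \ref{thm:exact}\\ \hline
List overlap & unknown, $\eps>q/p$ & $1$ & none & Thm. \ref{thm:learn}\\ \hline
List overlap & unknown, $\eps\le q/p$ & $\Theta(\Phi)$, and at most $1/2$ & none & Cor. \ref{cor:tight}\\ \hline
List overlap & unknown, $\eps\to0$ & $(1+o(1))\Phi/\sqrt2$ & none & Cor. \ref{cor:tight}\\ \hline
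Least $I(Y^\ast,A)$ & unknown, $\eps\le q/p$ & $\le(8\Phi+o(1))\,n\log2$ & $\le\binom n2\frac{(p-q)^2}{q(1-q)}$ \cite{kh} & Thm. \ref{thm:hide}\\ \hline
\end{tabular}
\end{table}

\section{Exact Recovery in Dynamic Network Models}
In this section we find the exact recovery threshold, first for known and then for unknown mechanisms. Throughout the paper $r(+1)=p$ and $r(-1)=q$. All proofs are in the appendix.

\begin{definition}[Dynamic Stochastic Block Model with floor $\eps$]
Let $0<q<p<1$ and $0<\eps<1$. Order the pairs $(i,j)$, $1\le i<j\le n$, lexicographically. A mechanism $F\in\F_\eps$ assigns to each pair a factor $f_{ij}\in[\eps,1]$ that is a function of the entries of $A$ at earlier pairs.

The labels $Y^\ast=(y_1^\ast,\dots,y_n^\ast)$ are independent uniform signs. Given the labels and the earlier entries, $A_{ij}=A_{ji}$ is Bernoulli with parameter $f_{ij}\,r(y_i^\ast y_j^\ast)$.
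\end{definition}

Apart from the floor, this is the model of \cite{kh}. There the factor is written $f_{|\tau_{ij}|}(A_{\tau_{ij}})$ for a set $\tau_{ij}$ of earlier pairs. When $\tau_{ij}$ contains all earlier pairs, the sizes $|\tau_{ij}|$ are distinct, so each pair has its own function.

A \emph{random mechanism} is a random element of $\F_\eps$ that is independent of $Y^\ast$. Equivalently, it is a procedure that chooses $f_{ij}$ from the earlier edges and from private randomness. The learner may know its distribution. An algorithm that fails for a random mechanism fails for some fixed $F\in\F_\eps$.

The labelings $Y^\ast$ and $-Y^\ast$ give the same distribution of $A$, so $\P(\hat Y\ne Y^\ast)\ge1/2$ for all parameters. We therefore say that $\hat Y$ achieves exact recovery if $\P(\hat Y=\pm Y^\ast)\to1$. For the SBM ($f_{ij}\equiv1$) with $p=a\log n/n$, $q=b\log n/n$ and constants $a>b>0$, exact recovery is possible if $\sqrt a-\sqrt b>\sqrt2$ and impossible if $\sqrt a-\sqrt b<\sqrt2$ \cite{abh,as,mns}.

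\subsection{Known Mechanisms}
\begin{lemma}
A learner who knows $F\in\F_\eps$ can transform $A$ into an SBM with parameters $(\eps p,\eps q)$ and the same labels.
\label{lem:known}
\end{lemma}

Thus the worst known mechanism is the constant $\eps$, and the threshold is $\sqrt{\eps a}-\sqrt{\eps b}=\sqrt2$. For fixed $\eps$, an ensemble that reveals $F$ gains nothing over a static model.

\subsection{Unknown Mechanisms}
Now one algorithm, which knows $p$, $q$ and $\eps$, must work for all of $\F_\eps$.

\begin{theorem}
Let $p=a\log n/n$ and $q=b\log n/n$, with $a>b>0$ and $\eps$ fixed.
\begin{enumerate}
\item[(a)] If $\sqrt{\eps a}-\sqrt b<\sqrt2$, there is a random mechanism in $\F_\eps$ for which every algorithm has $\P(\hat Y=\pm Y^\ast)\to0$.
\item[(b)] If $\sqrt{\eps a}-\sqrt b>\sqrt2$, there is an algorithm with $\P(\hat Y=\pm Y^\ast)\to1$ uniformly over $F\in\F_\eps$.
\end{enumerate}
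\label{thm:exact}
\end{theorem}

The proof of (b) remains valid if the factors depend on the labels. So for exact recovery the mechanism loses nothing by not knowing them. The next section shows that this is false for partial recovery.

\section{List Recovery in Dynamic Network Models}
In this section we ask how many labels can be recovered when the degree is large. If $\eps\le q/p$, a learner with a single output is easily confused. The choice $f_{ij}=r(y_i'y_j')/p$, for an independent labeling $Y'$, makes $Y'$ and $Y^\ast$ exchangeable. This adds a decoy but does not remove the true communities. To discount such examples, we allow the learner a long list of answers.

\begin{assumption}
The numbers $\rho=p/q>1$ and $\eps\in(0,1)$ are fixed, $q\to0$, and $nq/\log n\to\infty$. The integer $k=k_n$ satisfies $kq\to\infty$ and $k=o(n)$.
\label{ass}
\end{assumption}

\begin{definition}[List overlap]
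The list overlap is
\[
\alpha_n=\sup_{\mathcal L}\ \inf_{F\in\F_\eps}\ \E\Big[\max_{\hat Y\in\mathcal L(A)}\frac1n\sum_{j=1}^n\hat y_jy_j^\ast\Big],
\]
where $\mathcal L$ ranges over randomized algorithms that output at most $2^k$ labelings.
\end{definition}

Overlap $\alpha$ means that a fraction $(1+\alpha)/2$ of the labels is correct. A list of this size can simulate a learner who is told the first $k$ labels, by trying all their values. It is enough to defeat every mechanism that has no feedback.

\begin{lemma}
Under Assumption \ref{ass}, if the infimum is restricted to mechanisms in which each $f_{ij}$ is a constant, possibly different for each pair, then $\alpha_n\to1$.
\label{lem:nofeedback}
\end{lemma}

With feedback, the answer is governed by
\begin{equation}
\Phi=\frac{\sqrt{p/q}-\sqrt{q/p}}{\sqrt{1/\eps}-\sqrt\eps}=\frac{p-q}{\sqrt{pq}}\cdot\frac{\sqrt\eps}{1-\eps}.
\label{eq:phi}
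\end{equation}
Note that $\Phi\le1$ if and only if $\eps\le q/p$.

\subsection{Hiding the Labels}
We begin with a problem about one column of $A$, in which the labels of the rows are public.

\begin{definition}[Column rule]
Let $z\in\{\pm1\}$ be unknown, and let $s_1,s_2,\dots$ be independent uniform signs. A column rule chooses $f_i\in[\eps,1]$ from $s_1,\dots,s_i$, from $A_1,\dots,A_{i-1}$ and from private randomness. Then $A_i$ is Bernoulli with parameter $f_i\,r(s_iz)$. The \emph{leak} of the rule is the total variation distance between the laws of the infinite sequence $(s_i,A_i)_{i\ge1}$ under $z=+1$ and under $z=-1$.
\end{definition}

Every column rule eventually learns $z$, because it knows its own factors. The next lemma shows that an observer need not.

\begin{lemma}
Let $\rho$ and $\eps\le1/\rho$ be fixed, and let $q\to0$. There are column rules with leak at most $\Delta+o(1)$, where
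\[
\Delta=\min\Big\{\frac12,\ \ 8\Phi,\ \ \frac{\Phi}{\sqrt2}+C_\rho\,\eps^{3/4}\Big\}
\]
and $C_\rho$ depends only on $\rho$.
\label{lem:column}
\end{lemma}

The idea is as follows. On rows of one sign, edges arrive at rate $\lambda f_i$, with $\lambda\in\{p,q\}$ unknown. The sum $X$ of the factors used up to the first edge is nearly exponential with rate $\lambda$. If all later factors equal $cX$, then later edges arrive at rate $c\lambda X$, whose law does not depend on $\lambda$. It remains to hide $X$ from an observer who sees when the first edge came. A secret random schedule of factors does this.

In the graph no labels are public. The mechanism first gives up $o(n)$ nodes in order to learn their labels. It uses them as rows for a column rule on each remaining node, and so learns all other labels. From then on it cancels the community structure exactly.

\begin{theorem}
Under Assumption \ref{ass} with $\eps\le q/p$, there is a random mechanism in $\F_\eps$ with the following properties.
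\begin{enumerate}
\item[(a)] For every list algorithm, the expected best overlap is at most $\Delta+o(1)$. Hence $\limsup\alpha_n\le\Delta$.
\item[(b)] For all but $o(n)$ nodes $j$, every guess of $y_j^\ast$ from $A$ and all other labels is correct with probability at most $(1+\Delta)/2+o(1)$.
\item[(c)] $I(Y^\ast,A)\le(\Delta+o(1))\,n\log2$.
\item[(d)] With probability tending to one, the graph has $(1+o(1))\,q\binom n2$ edges.
\end{enumerate}
\label{thm:hide}
\end{theorem}

Letting the floor decrease slowly gives a statement about the model exactly as it is defined in \cite{kh}.

\begin{corollary}
Fix $\rho>1$, and let $p=\rho q$, $q\to0$ and $nq/\log n\to\infty$. There is a random mechanism with values in $(0,1]$ for which $I(Y^\ast,A)=o(n)$, although property (d) holds and a learner who is told $F$ achieves exact recovery. The same holds in $\F_\eps$, for any fixed $\eps<1$, if instead $\rho\downarrow1$ slowly enough.
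\label{cor:erase}
\end{corollary}

Here the left-hand side of \eqref{eq:kh} may tend to zero arbitrarily slowly, so it may exceed the right-hand side by a factor of $n^{1-o(1)}$.

\subsection{Limits on Hiding}
We now show that no mechanism does substantially better. Our main estimator gives each node the label of its first neighbor, with a confidence that decays exponentially in the index of that neighbor.

\begin{theorem}
Suppose that Assumption \ref{ass} holds. If $\eps>q/p$, then $\alpha_n\to1$. If $\eps\le q/p$, then for a universal constant $c>0$,
\[
\liminf_{n\to\infty}\alpha_n\ \ge\ \max\Big\{c\,\Phi,\ \ \frac{(1-\eps)\,\Phi}{\sqrt2\,(1+\sqrt{2\eps\rho})(1+\sqrt{2\eps/\rho})}\Big\}.
\]
\label{thm:learn}
\end{theorem}

Theorems \ref{thm:hide} and \ref{thm:learn} immediately give the following.

\begin{corollary}
Under Assumption \ref{ass}, let $\alpha$ be any limit point of $\alpha_n$. If $\Phi>1$ then $\alpha=1$. If $\Phi\le1$ then $c\,\Phi\le\alpha\le\min\{1/2,8\Phi\}$. For fixed $\rho$ and $\eps\to0$,
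\[
\alpha=\sqrt{\frac\eps2}\cdot\frac{p-q}{\sqrt{pq}}+O(\eps^{3/4}).
\]
\label{cor:tight}
\end{corollary}

Notice that the overlap jumps at $\eps=q/p$, and that below this point the bounds do not depend on the degree. For small $\eps$, one edge per node already gives the optimal overlap to first order.

\section{Concluding Remarks}
Several questions remain. We found the leading constant of the list overlap only as $\eps\to0$. For other values of $\eps\le q/p$ we found its order, and we have not shown that $\alpha_n$ converges. Our proofs use $q\to0$, so dense graphs need a separate analysis. Our mechanisms also use predecessor sets of unbounded size, and it would be interesting to know how much memory hiding requires. Finally, the same questions can be asked for the Dynamic Latent Space Model of \cite{kh}.

\begin{thebibliography}{99}
\small
\bibitem{abh} E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.
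\bibitem{as} E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.
\bibitem{bmot} S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.
\bibitem{bs} A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{Journal of Algorithms}, 19(2), 1995.
\bibitem{cb} M.-C. Chang and M. R. Bloch. Evasive active hypothesis testing. \emph{IEEE Journal on Selected Areas in Information Theory}, 2(2), 2021.
\bibitem{csv} M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In \emph{STOC}, 2017.
\bibitem{fk} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{Journal of Computer and System Sciences}, 63(4), 2001.
\bibitem{freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1), 1975.
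\bibitem{hhmrs} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer. Optimal robust community detection. arXiv:2611.25157, 2026.
\bibitem{huber} M. Huber. A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures \& Algorithms}, 50(2), 2017.
\bibitem{kh} C. Ke and J. Honorio. Information-theoretic limits for community detection in network models. In \emph{NeurIPS}, 2018. arXiv:1802.06104.
\bibitem{log} Z. Li, T. J. Oechtering, and D. G\"und\"uz. Privacy against a hypothesis testing adversary. arXiv:1807.01916, 2018.
\bibitem{lm} A. Liu and A. Moitra. Minimax rates for robust community detection. In \emph{FOCS}, 2022.
\bibitem{mpw} A. Moitra, W. Perry, and A. S. Wein. How robust are reconstruction thresholds for community detection? In \emph{STOC}, 2016.
\bibitem{mns} E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. In \emph{STOC}, 2015.
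\bibitem{yp} S.-Y. Yun and A. Proutiere. Community detection via random and adaptive sampling. In \emph{COLT}, 2014.
\end{thebibliography}

\newpage
\appendix
\section{Exact Recovery in Dynamic Network Models}
In all proofs we write $y_i$ for $y_i^\ast$ and set $\sign(0)=1$. ``With high probability'' means with probability $1-o(1)$. We generate the graph as
\begin{equation}
A_{ij}=\1[U_{ij}\le f_{ij}\,r(y_iy_j)],
\label{eq:U}
\end{equation}
where the $U_{ij}$ are independent and uniform on $[0,1]$. We use Freedman's inequality \cite{freedman}: a martingale started at zero, with increments bounded by $L$ and total conditional variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2Lt))$.

\subsection{Proof of Lemma \ref{lem:known}}
\begin{proof}
The learner computes each $f_{ij}$ from $A$, and keeps the edge $(i,j)$ with probability $\eps/f_{ij}$. Given the labels and all earlier entries and coins, the new entry is Bernoulli with parameter $\eps\,r(y_iy_j)$. Hence the new entries are independent given the labels.
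\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}[Proof of (a)]
Let $\eps'=\max\{\eps,b/a\}$ and $D=(\sqrt{\eps'a}-\sqrt b)^2/2$, so that $D<1$. Fix $\gamma\in(D,1)$. Call the last $m=\lfloor n^\gamma\rfloor$ nodes \emph{targets}, and let $B$ be the set of other nodes. The mechanism uses $f_{ij}=1$, except when $i\in B$ and $j$ is a target. In particular, the graph on $B$ is an SBM.

\emph{Learning the labels in $B$.} Let $M=\lfloor n/\sqrt{\log n}\rfloor$, so that $Mp\to\infty$. Let $\tilde Y\in\{\pm1\}^M$ maximize
\[
\sum_{i<l\le M}\Big(A_{il}-\frac{p+q}2\Big)\tilde y_i\tilde y_l .
\]
For a fixed $\tilde Y$, this sum has conditional mean $\frac{p-q}4\big((\sum_{i\le M}y_i\tilde y_i)^2-M\big)$ given the labels. By Freedman's inequality and a union bound, with high probability all $2^M$ sums are within $O(M\sqrt{Mp})=o(M^2p)$ of their means. The maximizer then satisfies $|\sum_{i\le M}y_i\tilde y_i|=(1-o(1))M$. Let $\xi$ be the sign of $\sum_{i\le M}y_i\tilde y_i$, and put $s_i=\xi y_i$ for all nodes.

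Set $\hat s_i=1$ for $i\le M$, and $\hat s_i=\sign\sum_{l\le M}\tilde y_lA_{li}$ for the other $i\in B$. Each $\hat s_i$ is available before row $i$ begins. Condition on the labels and on $\tilde Y$. With high probability, for all $i\in B$ with $i>M$, the sum $s_i\sum_{l\le M}\tilde y_lA_{li}$ has mean $(1+o(1))M(p-q)/2$ and variance at most $Mp$. By Chebyshev's and Markov's inequalities, the two sets
\[
B_\pm=\{i\in B:\hat s_i=s_i=\pm1\}
\]
have size $(1/2+o(1))n$ with high probability.

\emph{The factors for the targets.} For each target $j$, the mechanism draws a private uniform sign $g_j$. For $i\in B$ it uses $f_{ij}=\eps'$ if $\hat s_i=g_j$, and $f_{ij}=1$ otherwise.

\emph{The error probability.} Give the learner the labels in $B$, the variables $U_{ij}$ for all pairs of targets, and the labels of all targets that lie in such a pair with $U_{ij}\le p$. The expected number of these targets is at most $m^2p=o(m)$. So with high probability at least $m/2$ targets remain, and they have no edges to other targets, whatever their labels.

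Condition on this information and on the graph on $B$. For the remaining targets, the pairs $(s_j,(A_{ij})_{i\in B})$ are independent and identically distributed, and independent of the rest of the graph. Let $Q_z$ be the law of the column $(A_{ij})_{i\in B}$ given $s_j=z$. The probability of finding all the remaining labels is at most $(1-\pi)^{m/2}$, where $\pi=\frac12\sum_x\min\{Q_+(x),Q_-(x)\}$.

Given $s_j=z$, we have $g_j=z$ with probability $1/2$. In that case the edge probabilities are $\eps'p$ on $B_z$ and $q$ on $B_{-z}$. Let $d=\lfloor\frac12\sqrt{\eps'ab}\log n\rfloor$. Consider the columns with $d$ ones in $B_+$, $d$ ones in $B_-$, and no others. There are $(en/2d)^{2d}n^{o(1)}$ of them. Under both $Q_+$ and $Q_-$, each has probability at least $(\eps'pq)^d\,n^{-(\eps'a+b)/2-o(1)}$. Since $\eps'pq\,n^2\ge4d^2$,
\[
\pi\ge e^{2d}\,n^{-(\eps'a+b)/2-o(1)}=n^{-D-o(1)}.
\]
Thus $m\pi\to\infty$, and the success probability tends to zero.
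\end{proof}

\begin{proof}[Proof of (b)]
Let $A'_{ij}=\1[U_{ij}\le\eps p]$ if $y_i=y_j$, and $A'_{ij}=\1[U_{ij}\le q]$ otherwise. Then $A'$ is an SBM with parameters $(\eps p,q)$. By \eqref{eq:U}, for every mechanism,
\begin{equation}
(A_{ij}-A'_{ij})\,y_iy_j\ge0 .
\label{eq:mono}
\end{equation}
The log-likelihood of a labeling $\hat Y$ for $A'$ is an increasing affine function of $\sum_{i<j}(A'_{ij}-\zeta)\hat y_i\hat y_j$, where $\zeta$ depends only on $\eps p$ and $q$. The model $A'$ is above the static threshold, so with high probability $\pm Y^\ast$ are the only maximizers. By \eqref{eq:mono}, they also maximize $\sum_{i<j}(A_{ij}-A'_{ij})\hat y_i\hat y_j$. They are therefore the only maximizers of $\sum_{i<j}(A_{ij}-\zeta)\hat y_i\hat y_j$, which the learner can evaluate.
\end{proof}

\section{List Recovery in Dynamic Network Models}
To bound $\alpha_n$ from below, we give an estimate $\hat y_j$ for each $j>k$ that uses $A$ and $y_1,\dots,y_k$. Running it for all $2^k$ values of these labels gives a list. Since $k=o(n)$, it suffices to bound $\E[\hat y_jy_j]$ uniformly in $j$ and $F$.

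Two of the proofs use the following notation:
\begin{equation}
h=\frac{\sqrt{pq}}2,\qquad t_i=ih,\qquad \lambda_\pm=\rho^{\pm1/2},\qquad \omega=\sqrt{2\eps}.
\label{eq:scale}
\end{equation}
Thus $r(\pm1)=2h\lambda_\pm$ and $\lambda_+\lambda_-=1$. We regard $t_i$ as the time of row $i$.

\subsection{Proof of Lemma \ref{lem:nofeedback}}
\begin{proof}
Take $\hat y_j=\sign\sum_{i\le k}y_iA_{ij}$. Given $y_j$, the variables $y_jy_iA_{ij}$, $i\le k$, are independent. They equal $1$ with probability $f_{ij}p/2$, and $-1$ with probability $f_{ij}q/2$. Their sum has mean at least $k\eps(p-q)/2$ and variance at most $kp$. By Chebyshev's inequality, $\P(\hat y_j\ne y_j)=O(1/(kq))\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:column}}
We give one rule for each of the three bounds.

\begin{proof}[The bound $1/2$]
Draw a private uniform sign $g$. Use $f_i=q/p$ if $s_i=g$, and $f_i=1$ otherwise. For either value of $z$, with probability $1/2$ we have $g=z$, and then the $A_i$ are independent Bernoulli variables with parameter $q$. So the two laws share mass at least $1/2$.
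\end{proof}

\begin{proof}[The bound $8\Phi$]
We treat the rows of each sign separately, with independent private randomness. Number the rows of one sign $m=1,2,\dots$. Their edge probabilities are $\lambda f_m$, where $\lambda=p$ for one value of $z$ and $\lambda=q$ for the other. It suffices to bound the total variation distance for these rows by $4\Phi+2p$.

\emph{The rule.} Let $\beta=1/\eps-1$ and $x_0=\sqrt{\eps/(pq)}$, so that
\begin{equation}
\frac{(p-q)\,x_0}{1-\eps}=\frac{p-q}{pq\,\beta x_0}=\Phi .
\label{eq:x0}
\end{equation}
Draw $\xi$ uniformly from $[0,1]$, and let
\[
H(x)=x+\xi\beta\min\{x,x_0\},\qquad G=H^{-1}.
\]
The slopes of $G$ lie in $[\eps,1]$. Use $f_m=G(m)-G(m-1)$ up to and including the row $\ell$ of the first edge. Then draw $X$ uniformly from $(G(\ell-1),G(\ell)]$, so that $\ell=\lceil H(X)\rceil$. In all later rows use the factor $\psi(X)$, where
\[
\psi(x)=\frac{x}{x_0\eps^{l}}\in(\eps,1]\qquad\text{for }x\in(x_0\eps^{l+1},x_0\eps^l],\ l\in\mathbb Z .
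\]
Given the pair $(H(X),\lambda\psi(X))$, the law of the observed sequence does not depend on $\lambda$. So it suffices to compare the two laws of this pair.

\emph{The law of $X$.} Given $\xi$, the density of $X$ at $x\in(G(m-1),G(m)]$ is
\[
\lambda\prod_{m'<m}(1-\lambda f_{m'})\le\lambda e^{-\lambda G(m-1)}\le e^{\lambda}\cdot\lambda e^{-\lambda x}.
\]
It is therefore within total variation $1-e^{-\lambda}\le p$ of the exponential density with rate $\lambda$. At a total cost of $2p$, we may replace $X$ by $W/\lambda$, where $W$ is a standard exponential variable independent of $\xi$. We use the same $W$ for both values of $\lambda$, and write $x=W/p$ and $x'=W/q$.

\emph{The second coordinate.} We have $p\psi(x)=q\psi(x')$ unless $qu<W\le pu$ for some $u=x_0\eps^l$. For a given $u$, this event has probability
\[
\int_q^pue^{-\lambda u}\,d\lambda\le\min\Big\{(p-q)u,\ \frac{p-q}{pq\,u}\Big\},
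\]
where we used $t^2e^{-t}\le1$ for $t\ge0$. Sum the first bound over $l\ge0$ and the second over $l<0$. By \eqref{eq:x0}, the total is $2\Phi$.

\emph{The first coordinate.} Let $w=\min\{x,x_0\}$ and $w'=\min\{x',x_0\}$. Given $W$, the variables $H(x)$ and $H(x')$ are uniform on $[x,x+\beta w]$ and $[x',x'+\beta w']$. Their total variation distance is at most
\[
1-\frac{x+\beta w-x'}{\beta w'}=\frac{x'-x}{\beta w'}+\frac{w'-w}{w'}
\le\frac{x'-x}{\beta x_0}+\1[x<x_0]\Big(1+\frac1\beta\Big)\Big(1-\frac qp\Big).
\]
We have $\E[x'-x]=(p-q)/(pq)$, $\P(x<x_0)\le px_0$ and $1+1/\beta=1/(1-\eps)$. By \eqref{eq:x0}, the right-hand side has expectation at most $2\Phi$. Adding the three contributions gives $4\Phi+2p$.
\end{proof}

\begin{proof}[The bound $\Phi/\sqrt2+C_\rho\eps^{3/4}$]
Here the constants in $O(\cdot)$ depend only on $\rho$, and $o(\cdot)$ refers to $q\to0$ with $\eps$ fixed. By enlarging $C_\rho$, we may assume that $\eps$ is small in terms of $\rho$. In addition to \eqref{eq:scale}, let
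\[
\Lambda=\lambda_++\lambda_-,\qquad\gamma=\omega+\eps\Lambda,\qquad\nu_\pm=(1-\eps)\lambda_\pm-\omega,\qquad\theta=\frac{\log\rho}{\log(\nu_+/\nu_-)}.
\]
Then $\nu_\pm>0$ and $\nu_+/\nu_->\rho$, so $0<\theta<1$. By the choice of $\theta$, $\lambda_+\nu_+^{-\theta}=\lambda_-\nu_-^{-\theta}$.

\emph{The rule.} Draw a uniform sign $g$ and an exponential time $S$ with rate $\omega$. Up to and including the row $\ell$ of the first edge, use $f_i=1$ if $t_i>S$ and $s_i=g$, and use $f_i=\eps$ otherwise. If $t_\ell>S$, let $X=\omega+t_\ell-S$. Otherwise draw $X$ uniformly from $(0,\omega)$. Let $\psi$ be the point of $[\eps,1]$ closest to $\eps^{1/4}X^\theta$. For $i>\ell$, use $f_i=\psi$ if $s_i=s_\ell$, and $f_i=\eps/\psi$ otherwise.

\emph{After the first edge.} Let $\sigma=zs_\ell$ and $W=\nu_\sigma X$. The later edge probabilities are $2h\lambda_\sigma\psi$ in rows of sign $s_\ell$, and $2h\eps/(\lambda_\sigma\psi)$ in the other rows. Suppose that $X\in[\eps^{3/4},\eps^{-1/4}]$. Then $X^\theta$ lies in the same interval, so
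\[
\lambda_\sigma\psi=\eps^{1/4}\lambda_\sigma\nu_\sigma^{-\theta}\,W^\theta .
\]
This is the same function of $W$ for both values of $\sigma$. Hence the leak is at most the total variation distance between the two laws of $((s_i)_i,\ell,W)$, plus the probabilities under $z=\pm1$ that $X\notin[\eps^{3/4},\eps^{-1/4}]$.

\emph{The law of the first edge.} After time $S$ and until the first edge, a row yields an edge of sign $-g$ with probability at most $\eps p/2$, and one of sign $g$ with probability at least $q/2$. So the event $\mathcal E=\{t_\ell>S,\ s_\ell\ne g\}$ has probability at most $\eps\rho$.

Fix $T<\infty$. By Kolmogorov's inequality, with high probability $h|\sum_{l\le i}s_l|\le h^{1/3}$ for all $i\le T/h$. Condition on such signs. Given $S$ and $g$, the probability of no edge before time $t\le T$ is, uniformly,
\[
(1+o(1))\exp\big(-\eps\Lambda t-(1-\eps)\lambda_{gz}(t-S)_+\big).
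\]
There are two ways for the first edge to occur in row $i$, at time $t=t_i\le T$, outside $\mathcal E$. Write $\sigma=zs_i$.
\begin{itemize}
\item We have $S\ge t$, which has probability $e^{-\omega t}$. The edge then has probability $2h\eps\lambda_\sigma$, and $X$ has density $1/\omega$ on $(0,\omega)$.
\item We have $g=s_i$ and $S=t-(x-\omega)$ for some $x\in(\omega,\omega+t)$, which has density $\frac\omega2e^{-\omega t+\omega(x-\omega)}$. The edge then has probability $2h\lambda_\sigma$, and $X=x$.
\end{itemize}
Since $\eps/\omega=\omega/2$, in both cases $(\ell,X)$ has density $(1+o(1))\,2h\,\phi_\sigma(t_i,x)$ at $(i,x)$, where
\[
\phi_\sigma(t,x)=\frac\omega2\,e^{-\gamma t}\,\lambda_\sigma e^{-\nu_\sigma(x-\omega)_+}\,\1[0<x<\omega+t].
\]
In terms of $w=\nu_\sigma x>0$, the function $\phi_\sigma$ becomes
\[
\bar\phi_\sigma(t,w)=\frac\omega2\,e^{-\gamma t}\,\frac{\lambda_\sigma}{\nu_\sigma}\,e^{-(w-\nu_\sigma\omega)_+}\,\1[t>w/\nu_\sigma-\omega].
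\]
Because $\int_0^\infty\omega e^{-\gamma t}dt\le1$, the mass of $\phi_\sigma$ on $x\notin[\eps^{3/4},\eps^{-1/4}]$ is $O(\eps^{3/4})$. Also $\P(t_\ell>T)\le(1-\eps q)^{\lfloor T/h\rfloor}\to e^{-2\eps\lambda_-T}$.

Changing $z$ exchanges $\bar\phi_+$ and $\bar\phi_-$ in every row. So, outside $\mathcal E$, the rows with $t_i\le T$ contribute $h\sum_i\int|\bar\phi_+-\bar\phi_-|(t_i,w)\,dw+o(1)$ to the total variation distance. This is a Riemann sum of a continuous function of $t$. Letting $q\to0$ and then $T\to\infty$, the limit superior of the leak is at most
\begin{equation}
\int_0^\infty\!\!\int_0^\infty|\bar\phi_+-\bar\phi_-|\,dt\,dw+O(\eps^{3/4}).
\label{eq:leak3}
\end{equation}

\emph{The cancellation.} For both values of $\sigma$,
\[
\frac{\lambda_\sigma}{\nu_\sigma}\,e^{\nu_\sigma\omega}=1+\frac{\omega}{\lambda_\sigma}+\omega\lambda_\sigma+O(\eps)=1+\omega\Lambda+O(\eps).
\]
On the interval $0<w<\nu_\sigma\omega$, which has length $O(\omega)$, we have $\lambda_\sigma/\nu_\sigma=(1+\omega\Lambda)e^{-w}+O(\omega)$. Hence $\bar\phi_\sigma$ is within $O(\eps)$ in $L^1$ of
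\[
\frac\omega2\,(1+\omega\Lambda)\,e^{-\gamma t-w}\,\1[t>w/\nu_\sigma-\omega].
\]
This depends on $\sigma$ only through the indicator. For each $w$, the two indicators differ on a set of times of length at most $w(1/\nu_--1/\nu_+)$. The integral in \eqref{eq:leak3} is therefore at most
\[
\frac\omega2(1+\omega\Lambda)\Big(\frac1{\nu_-}-\frac1{\nu_+}\Big)+O(\eps)=\frac\omega2(\lambda_+-\lambda_-)+O(\eps)=\frac\Phi{\sqrt2}+O(\eps).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:hide}}
\begin{proof}
Choose $\eta\to0$ so slowly that $\eta/q\to\infty$ and $\eta^2nq/\log n\to\infty$. Let $K=\lceil\eta/q\rceil$ and $M=\lceil\eta n\rceil$. Then
\[
Kp\to0,\qquad KMq^2/\log n\to\infty,\qquad Mq/\log n\to\infty .
\]
Split the nodes, in order, into blocks $B_0,B_1,B_2,B_3$ of sizes $K$, $M$, $M$ and $n-K-2M$. Let $B=B_0\cup B_1\cup B_2$, so that $|B|=o(n)$. Put $s_i=y_1y_i$.

\emph{An ideal process.} We first allow the mechanism to use the signs $s_i$. For $i<j$ it chooses its factors as follows.
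\begin{enumerate}
\item If $j\in B$ or $i\in B_0$, then $f_{ij}=1$.
\item For each $j\in B_3$, the factors $f_{ij}$ with $i\in B_1$ follow an independent copy of the rule of Lemma \ref{lem:column}, applied to the signs $(s_i)_{i\in B_1}$. The unknown sign is $z=s_j$.
\item If $i\in B_2\cup B_3$ and $j\in B_3$, then $f_{ij}=q/p$ if $s_i=s_j$, and $f_{ij}=1$ otherwise.
\end{enumerate}

\emph{Removing the use of the labels.} We show that in the ideal process each sign can be estimated before it is needed, with error probability $o(1/n)$.

Let $i\in B_1$. The sign $s_i$ is first needed when row $i$ reaches $B_3$. By then the submatrix with rows $B_0\cup\{i\}$ and columns $B_2$ has been generated, with all factors equal to $1$. Given the labels $v$ of these $K+1$ rows, its $M$ columns are independent with a common law $P_v=P_{-v}$. Since $Kp\to0$, the probability that a column has ones exactly in rows $l$ and $l'$ is, uniformly,
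\[
(1-o(1))\,\frac{p^2+q^2}2\quad\text{if }v_l=v_{l'},\qquad\qquad(1-o(1))\,pq\quad\text{if }v_l\ne v_{l'}.
\]
Suppose that $v'$ differs from $v$ in $d$ places, where $1\le d\le(K+1)/2$. Then $v_lv_{l'}\ne v'_lv'_{l'}$ for at least $dK/2$ pairs. For a constant $c_\rho>0$, it follows that
\[
\sum_x\sqrt{P_v(x)P_{v'}(x)}=1-\frac12\sum_x\Big(\sqrt{P_v(x)}-\sqrt{P_{v'}(x)}\Big)^2\le e^{-c_\rho dKq^2}.
\]
By Markov's inequality for the square root of the likelihood ratio, the likelihood of $v'$ is at least that of $v$ with probability at most $e^{-c_\rho dKMq^2}$. So maximum likelihood finds $\pm v$, except with probability $\sum_{d\ge1}n^de^{-c_\rho dKMq^2}=o(1/n)$. As node $1$ is in $B_0$, this gives an estimate $\hat s_i$ of $s_i$.

Now let $l\in B_2\cup B_3$. The sign $s_l$ is needed only after all rows of $B_1$ are complete. Put
\[
\hat s_l=\sign\sum_{i\in B_1}\hat s_iA_{il}/f_{il},
\]
which the mechanism can compute because it knows its own factors. Given the labels, $s_l\sum_{i\in B_1}s_iA_{il}/f_{il}$ equals $\sum_{i\in B_1}s_is_l\,r(s_is_l)$ plus a martingale. The first term is at least $M(p-q)/4$, except with probability $e^{-\Omega(M)}$. The martingale has increments at most $1/\eps$ and total conditional variance at most $Mp/\eps$. By Freedman's inequality, the sum is positive except with probability $e^{-\Omega(Mq)}=o(1/n)$.

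So with high probability all estimates are correct in the ideal process. The actual mechanism follows steps 1--3 with $\hat s$ in place of $s$. It uses only earlier edges and private randomness, so it is a random mechanism in $\F_\eps$. Run both processes with the same labels, the same $U_{ij}$ and the same private randomness. If all estimates in the ideal process are correct, then by induction over the pairs the two graphs are equal.

It therefore suffices to prove (a), (b) and (d) for the ideal graph $A'$. The same is true of (c), since conditioning on the indicator of $A\ne A'$ gives
\[
I(Y^\ast,A)\le I(Y^\ast,A')+\log2+\P(A\ne A')\,n\log2 .
\]

\emph{The posterior in the ideal process.} The entries in step 3 are $\1[U_{ij}\le q]$. Only $o(n^2)$ pairs are not covered by step 3, and each is an edge with probability at most $p$. This proves (d).

Let $Y_B$ denote the labels in $B$. Given $Y_B$, the pairs $(y_j,(A'_{ij})_{i\in B_0\cup B_1})$, $j\in B_3$, are independent of each other and of all other entries of $A'$. Hence the labels in $B_3$ are independent given $(A',Y_B)$. Let $\mu_j=\E[y_j\mid A',Y_B]$. For a uniform sign, the expected absolute posterior mean equals the total variation distance between the two laws of the data. The rows in $B_0$ contribute at most $Kp$ to this distance, and the rows in $B_1$ contribute at most the leak. Thus
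\[
\E|\mu_j|\le\Delta+o(1)\qquad\text{for all }j\in B_3 .
\]

By conditional independence, revealing the other labels does not change $\mu_j$. This proves (b).

For (a), every labeling satisfies
\[
\sum_j\hat y_jy_j\le|B|+\sum_{j\in B_3}|\mu_j|+\sum_{j\in B_3}\hat y_j(y_j-\mu_j).
\]
Condition on $A'$, on $Y_B$ and on the learner's randomness. By Hoeffding's lemma, the last sum is sub-Gaussian with variance proxy $n$. Its expected maximum over $2^k$ labelings is at most $\sqrt{2nk\log2}=o(n)$.

For (c), concavity shows that a sign with mean $\mu$ has entropy at least $(1-|\mu|)\log2$. Hence $I(Y^\ast,A')\le\big(|B|+\sum_{j\in B_3}\E|\mu_j|\big)\log2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:erase}}
\begin{proof}
For each fixed pair $(\rho,\eps)$ with $\eps\rho\le1$, Theorem \ref{thm:hide} gives property (d) and $I(Y^\ast,A)\le(8\Phi+o(1))n\log2$. A learner who knows $F$ obtains an SBM with parameters $(\eps p,\eps q)$ by Lemma \ref{lem:known}. Since $nq/\log n\to\infty$, this can be thinned further to an SBM of logarithmic degree above the static threshold, so exact recovery is possible. Finally, $\Phi\to0$ when $\eps\to0$ with $\rho$ fixed, and when $\rho\downarrow1$ with $\eps$ fixed. A diagonal argument gives both claims.
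\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}
\begin{proof}
Suppose first that $\eps>q/p$, and take $\hat y_j=\sign\sum_{i\le k}y_iA_{ij}$. With $A'$ as in \eqref{eq:mono}, we have $\sum_{i\le k}y_jy_iA_{ij}\ge\sum_{i\le k}y_jy_iA'_{ij}$. The right-hand side is a sum of independent terms, with mean $k(\eps p-q)/2$ and variance at most $kp$. By Chebyshev's inequality, $\alpha_n\to1$.

Now let $\eps\le q/p$, and fix $F$ and $j>k$. Condition on all labels other than $y_j$, and on all $U_{il}$ with $i\le k$ and $l\ne j$. Write $A_i=A_{ij}$ and $f_i=f_{ij}$ for $i\le k$. By \eqref{eq:U}, each $f_i$ is now a deterministic function of $A_1,\dots,A_{i-1}$, and this function does not depend on $y_j$. We analyze two estimators.

\medskip
\emph{The first-neighbor estimator.} Recall \eqref{eq:scale}. Let $\ell$ be the least $i\le k$ with $A_i=1$. Let $\hat y_j$ be a random sign with mean $y_\ell e^{-\omega t_\ell}$, or with mean zero if there is no such $i$. If $f_1,\dots,f_k$ are the factors along the all-zero history, the conditional mean of $\hat y_jy_j$ is
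\[
J_n=\frac12\sum_{z=\pm1}\ \sum_{i\le k}zy_i\,e^{-\omega t_i}f_i\,r(zy_i)\prod_{l<i}\big(1-f_l\,r(zy_l)\big).
\]
Put $d=\lambda_+-\lambda_-$ and $\Gamma=(\lambda_++\omega)(\lambda_-+\omega)\ge1$. We claim that for every infinite sequence of signs with $\sum_{i\le m}y_i=o(m)$,
\begin{equation}
\liminf_{n\to\infty}\ \inf_{f\in[\eps,1]^k}J_n\ \ge\ \frac{\omega d}{2\Gamma}=\frac{(1-\eps)\,\Phi}{\sqrt2\,(1+\sqrt{2\eps\rho})(1+\sqrt{2\eps/\rho})}.
\label{eq:first}
\end{equation}
Since $|J_n|\le1$, the strong law of large numbers and Fatou's lemma then give the same bound for $\liminf\alpha_n$.

To prove the claim, take any subsequence of $n$ and any choices of $f$. Recall that $h\to0$ and $kh\to\infty$. By Helly's selection theorem, along a further subsequence the two functions
\[
t\mapsto2h\sum_{i\le k}f_i\,\1[t_i\le t,\ y_i=\pm1]
\]
converge locally uniformly. The limits are Lipschitz, with derivatives $f_\pm(t)\in[\eps,1]$, because each sign has density $1/2$. The products in $J_n$, for $z=+1$ and $z=-1$, converge locally uniformly to
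\[
u(t)=\exp\Big(-\int_0^t(\lambda_+f_++\lambda_-f_-)\Big),\qquad v(t)=\exp\Big(-\int_0^t(\lambda_-f_++\lambda_+f_-)\Big).
\]
The terms with $t_i>T$ contribute at most $e^{-\omega T}$ to $|J_n|$. Therefore
\[
2J_n\to\int_0^\infty e^{-\omega t}R(t)\,dt,\qquad R=f_+(\lambda_+u-\lambda_-v)+f_-(\lambda_+v-\lambda_-u).
\]

Let $c_\pm=\lambda_\pm/(\lambda_\pm+\omega)$, so that $c_+-c_-=\omega d/\Gamma$ and $\lambda_\pm(1-c_\pm)=\omega c_\pm$. Define the bounded Lipschitz function
\[
V=c_+\min\{u,v\}-c_-\max\{u,v\}.
\]
We show that $R+V'-\omega V\ge0$ almost everywhere. Exchanging $(u,f_+)$ with $(v,f_-)$ preserves the problem, so it suffices to consider times with $u\le v$. At almost all such times $V'=c_+u'-c_-v'$, since $u'=v'$ almost everywhere on $\{u=v\}$. Substituting the derivatives gives
\[
R+V'-\omega V=f_-Q-(1-f_+)\,\omega V,\qquad Q=\lambda_+(1+c_-)v-\lambda_-(1+c_+)u .
\]
From $u\le v$ we get
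\[
V\le\frac{\omega d}\Gamma\,v,\qquad Q\ge\Big(d+\frac d\Gamma\Big)v\ge\frac{2d}\Gamma\,v .
\]
Hence $R+V'-\omega V\ge(2\eps-\omega^2)\,v\,d/\Gamma=0$. Multiplying by $e^{-\omega t}$ and integrating gives
\[
\int_0^\infty e^{-\omega t}R\,dt\ge V(0)=\frac{\omega d}{\Gamma},
\]
which proves \eqref{eq:first}.

If $\eps\le3/4$, the right-hand side of \eqref{eq:first} is at least $\Phi/34$, because $\eps\rho\le1$. It remains to prove the bound $c\,\Phi$ for $\eps>3/4$.

\medskip
\emph{The truncated-count estimator.} Let $\kappa=1-\eps<1/4$ and $\delta=\rho-1\le4\kappa/3$. Let $m=\lfloor1/(8\kappa^2q)\rfloor$ and $N=mq$. For large $n$ we have $1\le N\le1/(8\kappa^2)$, $3m\le k$ and $p\le1/4$. With high probability the first $3m$ nodes include at least $m$ of each label; otherwise we guess at random. Let $\mathcal S$ consist of the first $m$ nodes of each label, and put $Z=\sum_{i\in\mathcal S}y_iA_i$.

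Let $P_\pm$ be the conditional law of $(A_i)_{i\le3m}$ given $y_j=\pm1$. The chain rule and the $\chi^2$ bound for Bernoulli variables give
\begin{equation}
\mathbb{KL}(P_+\Vert P_-)\le3m\,\frac{(p-q)^2}{q(1-p)}\le4N\delta^2 .
\label{eq:kl}
\end{equation}
Each $f_i$ ranges over an interval of length $\kappa$. By Pinsker's inequality, $|\E_+f_i-\E_-f_i|\le\kappa\delta\sqrt{2N}\le\delta/2$. A node $i\in\mathcal S$ with label $y$ therefore contributes
\[
p\,\E_yf_i-q\,\E_{-y}f_i\ge\eps(p-q)-q\delta/2\ge q\delta/4
\]
to $\E_+Z-\E_-Z$. Summing over $\mathcal S$ gives $\E_+Z-\E_-Z\ge N\delta/2$.

Under either law, $Z$ is the sum of its conditional means and a martingale. The sum of the conditional means is at most $m(p-\eps q)=N(\delta+\kappa)\le2\sqrt N$ in absolute value. The martingale has increments at most $1$ and total conditional variance at most $2mp\le3N$. By Freedman's inequality and $N\ge1$, we have $\E_\pm Z^4\le CN^2$ for a universal constant $C$.

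Let $L=16\sqrt{CN}$, let $\varphi$ be the point of $[-1,1]$ closest to $Z/L$, and let $\hat y_j$ be a random sign with mean $\varphi$. The remainder $Z'=Z-L\varphi$ satisfies $|Z'|\le Z^2/L$. We also have $\sum_x(\sqrt{P_+(x)}-\sqrt{P_-(x)})^2\le\mathbb{KL}(P_+\Vert P_-)$. By the Cauchy--Schwarz inequality and \eqref{eq:kl},
\[
|\E_+Z'-\E_-Z'|\le\sqrt{2\,\E_+[(Z')^2]+2\,\E_-[(Z')^2]}\cdot2\delta\sqrt N\le\frac{4\sqrt C\,N^{3/2}\delta}{L}=\frac{N\delta}4 .
\]
So the conditional mean of $\hat y_jy_j$ is
\[
\frac12(\E_+\varphi-\E_-\varphi)\ge\frac{N\delta}{8L}=\frac{\delta\sqrt N}{128\sqrt C}.
\]
Finally, $N\to1/(8\kappa^2)$ and $\Phi\le\delta/\kappa$. Hence $\liminf\alpha_n\ge c\,\Phi$ for a universal constant $c>0$.
\end{proof}

\end{document}
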